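# On the Long-Run Overestimation in Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of approximation error, one step of double Q-learning never overestimates in expectation, and Ren et al. (2021) showed that no fixed point of its expected update overestimates either. We ask whether the random iterates themselves share this property. They do not: in the worst case, double Q-learning overestimates as much as Q-learning. For $A$ actions, horizon $H=1/(1-\gamma)$ and Gaussian errors of variance $\sigma^2$, we prove that the largest long-run bias of both algorithms is

$$\sigma\Big(H\sqrt{2\ln A}-2.338\ldots\,(8\ln A)^{-1/6}H^{1/3}+O(1)\Big).$$

For general errors, we determine the leading coefficient and show that it does not depend on the errors used to select actions. In particular, clipped double Q-learning with Gaussian errors also has a positive worst-case bias of order $H$. When the two estimators have separate targets, the leading coefficient is exactly that of averaging them.

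## 1 Introduction

Q-learning backs up the largest of several noisy action values, and the largest one tends to contain a positive error (Thrun and Schwartz, 1993). Double Q-learning selects an action with one estimator and evaluates it with another (van Hasselt, 2010). If the two errors are independent and centered, the resulting backup has no positive bias. This one-step calculation motivates a large family of algorithms (van Hasselt et al., 2016; Fujimoto et al., 2018; Lan et al., 2020).

Ren et al. (2021) asked what happens when such backups are repeated. They modeled double Q-learning as a stochastic Bellman operator $\widetilde{\mathcal T}$ and studied its *approximate fixed points*, the solutions of $\mathbb E[\widetilde{\mathcal T}V]=V$. Each of these is the value of some policy, so each lies below $V^*$. However, the algorithm applies $\widetilde{\mathcal T}$ to a value function that is itself random, and its long-run mean need not solve this equation.

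In this paper, we determine how far that mean can exceed $V^*$. The evaluation error of one iteration enters the targets of the next, where it affects which action is selected. We show that this delayed selection restores all of the worst-case overestimation of Q-learning, apart from an amount bounded independently of the horizon (Theorem 1). It does so in MDPs where every single backup at $V^*$ is unbiased and $V^*$ is the only approximate fixed point.

We then give the leading coefficient for any joint law of selection and evaluation errors, under mild assumptions (Theorem 2), and for two estimators that bootstrap from each other (Theorem 3). We also show that the bias changes decisions, and that it persists under the doubly bounded estimator of Ren et al. even with exact dynamic programming.

## 2 Background

We consider finite MDPs with at most $A\ge2$ actions per state, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A state-value function $V$ defines the target values

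$$q_V(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$

The optimal value function satisfies $V^*(s)=\max_aq_{V^*}(s,a)$.

In the model of Thrun and Schwartz, an estimator returns each target value plus a random error. In the version of double Q-learning analyzed by Ren et al. (2021, Eq. 4), two estimators are fitted to the same targets. Their errors $e_1,e_2$ are independent copies of a variable $e$. Throughout, $e$ has no atoms and $\mathbb E\exp(\theta e)<\infty$ for all real $\theta$. We write $\bar e=(e_1+e_2)/2$.

## 3 On the Accumulation of Evaluation Errors

This section defines the long-run bias, illustrates it on three states, and then computes its worst case.

### 3.1 Modeling the Long-Run Bias

We separate the *selection error* $U$ from the *evaluation error* $W$:

$$\hat a=\arg\max_a\big(q_{V^{(t)}}(s,a)+U^{(t)}(s,a)\big),\qquad V^{(t+1)}(s)=q_{V^{(t)}}(s,\hat a)+W^{(t)}(s,\hat a).\tag{1}$$

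The pairs $(U,W)$ are i.i.d. over $(t,s,a)$, and the two members of a pair may be dependent. We assume that $U$ has no atoms and that $\Lambda_W(\theta)=\ln\mathbb E\exp(\theta W)$ is finite for all real $\theta$. Q-learning is the case $(U,W)=(e_1,e_1)$, and double Q-learning is the case $(e_1,e_2)$.

**Definition 1 (Worst-Case Long-Run Bias).** Let

$$B(\gamma)=\sup\ \limsup_{t\to\infty}\big(\mathbb EV^{(t)}(s)-V^*(s)\big).$$

The supremum is over finite MDPs with discount $\gamma$ and at most $A$ actions per state, over states $s$, and over deterministic initial values.

Our main examples are the *looped trees* $\mathcal M_k$. The states of $\mathcal M_k$ form a complete $A$-ary tree with levels $0,\dots,k-1$. Each action moves to the corresponding child, except at the last level, where all actions return to the root. All rewards are zero. Every policy therefore has value zero. By Proposition 3 of Ren et al., $V^*=0$ is the only approximate fixed point of double Q-learning with centered errors.

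**An Illustrative Example.** Let $A=k=2$, which gives three states, and let $e\sim\mathcal N(0,\sigma^2)$. At a child of the root, both actions have the same target, so the backup only adds a centered error $\xi^a$. One iteration later, the root selects the larger of the scores $\gamma\xi^a+U_a$. Given its score, $\gamma\xi^a$ has mean $\gamma^2/(1+\gamma^2)$ times that score. The larger score has mean $\sigma\sqrt{(1+\gamma^2)/\pi}$. Summing over trips around the loop gives

$$\lim_{t\to\infty}\mathbb EV^{(t)}(\mathrm{root})=\frac{\sigma\gamma^2}{(1-\gamma^2)\sqrt{\pi(1+\gamma^2)}}.$$

At $\gamma=0.99$, this is about $19.7\sigma$.

### 3.2 Double Q-Learning Matches Q-Learning up to a Constant

Let $-\alpha_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and define

$$\beta(H)=H\sqrt{2\ln A}-\alpha_1(8\ln A)^{-1/6}H^{1/3}.$$

**Theorem 1 (Gaussian Errors).** *Let $e\sim\mathcal N(0,\sigma^2)$. There is a constant $C_A$ depending only on $A$ such that, for both Q-learning and double Q-learning,*

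$$|B(\gamma)-\sigma\beta(H)|\le C_A\,\sigma\qquad\text{for all }\gamma\in(0,1).$$

The proof is given in Appendices A.2–A.4. The upper bound allows arbitrary rewards and stochastic transitions. The lower bound uses looped trees whose depth grows with $H$.

The intuition is that a value far above its competitors is selected almost regardless of $U$. Rare large values therefore obey the same linear recursion under both algorithms. Its eigenfunctions are Hermite polynomials, with eigenvalues $A\gamma^n$. We show that the bias is within $O(\sigma)$ of the largest zero of the eigenfunction with $A\gamma^n\approx1$.

**Remark.** The worst overestimation of double Q-learning exceeds its worst underestimation at long horizons. If $a^*$ maximizes the target $q$, then $q(\hat a)\ge q(a^*)+U_{a^*}-\max_aU_a$. By convexity and contraction of the Bellman operator, the long-run mean is at least $V^*-H\,\mathbb E\max_{a\le A}U_a$. With two actions and Gaussian errors, underestimation is thus at most $0.57\sigma H$, whereas overestimation reaches about $1.18\sigma H$.

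### 3.3 The Leading Term Depends Only on the Evaluation Error

For $\alpha>1$, define

$$v_\alpha(W)=\inf_{\theta>0}\frac{\ln\alpha+\Lambda_W(\theta)}{\theta}.$$

**Theorem 2 (General Errors).** *Every update of the form (1) satisfies $B(\gamma)\le v_A(W)H$ for all $\gamma$. On the looped trees $\mathcal M_k$,*

$$\lim_{k\to\infty}\ \lim_{\gamma\to1}\ \lim_{t\to\infty}\frac{\mathbb EV^{(t)}(\mathrm{root})}{H}=v_A(W).$$

*Hence $B(\gamma)/H\to v_A(W)$ as $\gamma\to1$, whatever the law of $U$ and its dependence on $W$.*

The proof is given in Appendix A.5. By the order of the limits, one fixed deterministic MDP attains the coefficient to any prescribed accuracy for all large $H$. For Gaussian errors, the coefficients are as follows.

| Algorithm | $U$ | $W$ | $\lim B(\gamma)/(\sigma H)$ |
|---|---|---|---|
| Q-learning | $e_1$ | $e_1$ | $\sqrt{2\ln A}$ |
| Double Q-learning | $e_1$ | $e_2$ | $\sqrt{2\ln A}$ |
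| Average of two estimators | $\bar e$ | $\bar e$ | $\sqrt{\ln A}$ |
| Clipped double Q-learning | $e_1$ | $\min(e_1,e_2)$ | $c_A$ |
| Maxmin with two estimators | $\min(e_1,e_2)$ | $\min(e_1,e_2)$ | $c_A$ |

Here $\sqrt{\ln A}-\pi^{-1/2}\le c_A\le\sqrt{\ln A}$. To see this, write $\min(e_1,e_2)=\bar e-|e_1-e_2|/2$. The subtracted term is nonnegative, is independent of $\bar e$, and has mean $\sigma/\sqrt\pi$, so Jensen's inequality gives the lower bound. In particular, $c_A>0.26$ for every $A\ge2$.

**Effects on Decisions.** The bias differs between states, so it can reverse the choice predicted by the approximate fixed point.

**Proposition 1.** *Consider double Q-learning with centered errors, and let $0<c<v_A(e)$. There is a deterministic MDP, with rewards and transitions independent of $\gamma$, that has a state $s_0$ with the following properties. The optimal action at $s_0$ leads by $\gamma cH$, both under $V^*$ and at every approximate fixed point. Yet the long-run probability that the algorithm selects it is $O(1/H)$.*

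The proof is given in Appendix A.5.

## 4 Doubly Bounded Estimators and Separate Targets

We now examine two modifications of the update that might be expected to behave differently.

### 4.1 Bounding the Target by Dynamic Programming

The doubly bounded estimator replaces the output of double Q-learning by its maximum with a value $V^{\mathrm{DP}}(s)$. Ren et al. (2021, Appendix D) observe only slight overestimation with a small learning rate, and attribute this to the tendency of the double estimator to underestimate. Under the full update, overestimation does accumulate.

**Proposition 2.** *Let $e\sim\mathcal N(0,\sigma^2)$, $V^{\mathrm{DP}}=V^*$ and $\eta\in(0,1)$. There is $C=C(A,\eta)$ such that, for every large $H$, some $k$ has the following property. On the variant of $\mathcal M_k$ whose last actions end the episode, the doubly bounded estimator satisfies*

$$\mathbb P\big[V^{(t)}(\mathrm{root})-V^*(\mathrm{root})\ge\sigma(\beta(H)-C)\big]\ge1-\eta\qquad\text{for all }t\ge k.$$

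The proof is given in Appendix A.4.

### 4.2 Bootstrapping Each Estimator from the Other

Shared targets pass the same error to both estimators. One may suspect that this alone causes the bias. We therefore consider the targets of van Hasselt (2010), with both estimators updated at each iteration:

$$Q_i^{(t)}=q_{V_i^{(t)}}+e_i^{(t)},\qquad V_i^{(t+1)}(s)=Q^{(t)}_{3-i}\Big(s,\arg\max_aQ_i^{(t)}(s,a)\Big),\qquad i=1,2.\tag{2}$$

Define $B^{\mathrm{sep}}$ as in Definition 1, using $\bar V=(V_1+V_2)/2$. Under equal initialization, $V_1$, $V_2$ and $\bar V$ have the same mean.

**Theorem 3 (Separate Targets).** *We have $B^{\mathrm{sep}}(\gamma)\le v_A(\bar e)H$ for all $\gamma$, and $B^{\mathrm{sep}}(\gamma)/H\to v_A(\bar e)$ as $\gamma\to1$. Deterministic MDPs suffice for the lower bound. For Gaussian errors, the limit is $\sigma\sqrt{\ln A}$.*

The proof is given in Appendix A.6. Separate targets do reduce the worst-case bias, but to leading order they achieve exactly what Q-learning achieves by averaging its two estimators. The reason is that an action overestimated by both estimators is selected by both, so both errors are passed on together.

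## 5 Related Work

Most analyses of estimation bias concern one backup (Thrun and Schwartz, 1993; van Hasselt, 2010; Lan et al., 2020), and recent work continues to treat double Q-learning as the negatively biased counterpart of Q-learning (Li et al., 2026). The closest work is Ren et al. (2021), whose operator we use. Their propositions concern the expected operator or a single step, and they are consistent with ours. Anschel et al. (2017) track the variance of propagated approximation errors along a chain.

Fujimoto et al. (2018) already pointed out that two critics become dependent through their targets, and they observed residual overestimation. Nagarajan et al. (2025) measure biases of both signs under reciprocal bootstrapping, depending on the architecture. Weng et al. (2020) equate the asymptotic mean-squared errors of Q-learning and suitably tuned, averaged double Q-learning. They assume vanishing step sizes and a unique optimal policy, so selection bias disappears in their limit. We know of no earlier determination of the long-run bias of double Q-learning in the present model.

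Q-learning on a tree computes the maximum of a discounted branching random walk (see Aldous and Bandyopadhyay, 2005). The number $v_A(W)$ is the classical speed of the undiscounted maximum (Hammersley, 1974; Kingman, 1975; Biggins, 1976). Decreasing step variances are known to cause a cube-root correction (Fang and Zeitouni, 2012) with an Airy coefficient (Mallein, 2015; Maillard and Zeitouni, 2016). Formally inserting an exponential variance profile into the formula of Maillard and Zeitouni gives $\beta(H)$, so the expansion for Q-learning on a tree is the expected one.

Those results concern exact maxima. The double estimator is not monotone in its inputs, and our contribution is to show that it nevertheless reaches the same level, which no MDP can exceed. The principle that a linearized tail determines the position of a front comes from the theory of pulled fronts (van Saarloos, 2003). We also borrow the standard tools of supersolutions and principal-eigenvalue bounds from the study of such fronts.

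## 6 Conclusion

Decoupling selection from evaluation removes the positive bias of one backup. Over many backups with shared targets, it leaves the worst-case overestimation unchanged to leading order, and unchanged up to a constant for Gaussian errors. The leading term can be lowered by changing the evaluation error, as averaging and clipping do.

These are worst-case results for synchronous full updates with independent errors. They do not cover small learning rates or the time-lagged estimator of Double DQN. For separate targets, the second-order term remains open.

## References

- Aldous, D. and Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*
- Anschel, O., Baram, N. and Shimkin, N. (2017). Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. *ICML*.
- Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.*
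- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.
- Fang, M. and Zeitouni, O. (2012). Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.*
- Fujimoto, S., van Hoof, H. and Meger, D. (2018). Addressing function approximation error in actor-critic methods. *ICML*.
- Hammersley, J. M. (1974). Postulates for subadditive processes. *Ann. Probab.*
- Kingman, J. F. C. (1975). The first birth problem for an age-dependent branching process. *Ann. Probab.*
- Lan, Q., Pan, Y., Fyshe, A. and White, M. (2020). Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*.
- Li, P., Tan, T., Xie, H., Shi, X. and Shang, M. (2026). Revisiting overestimation bias problem of Q-learning: Settling large discrete action space via action intersection. arXiv:2608.12912.
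- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Maillard, P. and Zeitouni, O. (2016). Slowdown in branching Brownian motion with inhomogeneous variance. *Ann. Inst. H. Poincaré Probab. Statist.*
- Mallein, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stoch. Process. Appl.*
- Nagarajan, P., White, M. and Machado, M. C. (2025). Deep double Q-learning. arXiv:2507.00275.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Ren, Z., Zhu, G., Hu, H., Han, B., Chen, J. and Zhang, C. (2021). On the estimation bias in double Q-learning. *NeurIPS*.
- Thrun, S. and Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.
- van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.
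- van Hasselt, H., Guez, A. and Silver, D. (2016). Deep reinforcement learning with double Q-learning. *AAAI*.
- van Saarloos, W. (2003). Front propagation into unstable states. *Phys. Rep.*
- Weng, W., Gupta, H., He, N., Ying, L. and Srikant, R. (2020). The mean-squared error of double Q-learning. *NeurIPS*.

## A Omitted Statements and Proofs

### A.1 A Dominating Process and a Tree Recursion

Define

$$Y^{(0)}=0,\qquad Y^{(t+1)}(s)=\max_a\Big(\gamma\sum_{s'}P(s'|s,a)Y^{(t)}(s')+W^{(t)}(s,a)\Big).$$

**Lemma 1.** *Suppose that $V^{(t+1)}(s)\le\max_a\big(q_{V^{(t)}}(s,a)+W^{(t)}(s,a)\big)$, as holds under (1). Then*

$$V^{(t)}-V^*\le Y^{(t)}+\gamma^t\|V^{(0)}-V^*\|_\infty,\qquad \mathbb EY^{(t)}(s)\le v_A(W)(1-\gamma^t)H.$$

*Proof.* The first bound follows by induction from $q_{V^*}(s,a)\le V^*(s)$. For $\theta>0$, put $\lambda_t=\max_s\ln\mathbb E\exp(\theta Y^{(t)}(s))$. Bounding the maximum over actions by a sum and applying Jensen's inequality gives $\lambda_{t+1}\le\ln A+\Lambda_W(\theta)+\gamma\lambda_t$. Now use $\mathbb EY^{(t)}(s)\le\lambda_t/\theta$ and optimize over $\theta$. ∎

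For $\gamma\in(0,1]$, define the tree recursion

$$\xi_0=0,\qquad \xi_{k+1}=\gamma\xi_k^{\hat a}+W_{\hat a},\qquad \hat a=\arg\max_{a\le A}(\gamma\xi_k^a+U_a).\tag{3}$$

Here the $\xi_k^a$ are independent copies of $\xi_k$, and the errors are fresh. Adding a constant to all targets at a state does not change the selected action. On $\mathcal M_k$, the value $V^{(t+k)}(\mathrm{root})$ is therefore $\gamma^kV^{(t)}(\mathrm{root})$ plus an independent copy of $\xi_k$. Hence

$$\lim_{t\to\infty}\mathbb EV^{(t)}(\mathrm{root})=\frac{\mathbb E\xi_k}{1-\gamma^k},\qquad \lim_{t\to\infty}\operatorname{Var}V^{(t)}(\mathrm{root})=\frac{\operatorname{Var}\xi_k}{1-\gamma^{2k}}.\tag{4}$$

**Lemma 2.** *For each $\eta\in(0,1)$ there is $D_\eta$, independent of $\gamma$, $k$ and $x$, such that*

$$\mathbb P[\xi_{k+1}\ge\gamma x-D_\eta]\ge(1+\eta/2)\min\{\mathbb P[\xi_k\ge x],\,1-\eta\}.$$

*Proof.* Let $p$ be the minimum on the right. Some copy $\xi_k^a$ is at least $x$ with probability at least $p(2-p)\ge(1+\eta)p$. Choose $D_\eta$ so that all $2A$ fresh errors have magnitude at most $D_\eta/3$ with probability at least $(1+\eta/2)/(1+\eta)$. On this independent event, $\xi_{k+1}\ge\gamma\max_a\xi_k^a-D_\eta$. ∎

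### A.2 Hermite Polynomials

In Appendices A.2–A.4 the errors are Gaussian. By scaling, we take $\sigma=1$. Put

$$v=\sqrt{2\ln A},\qquad \tau^2=\frac1{1-\gamma^2}=\frac H2+O(1),\qquad \nu=\frac{\ln A}{\ln(1/\gamma)}=H\ln A+O(1).$$

Let $\rho$ be the density of $\mathcal N(0,\tau^2)$, and let $Kf(x)=\mathbb Ef(\gamma x+W)$. The kernel $K$ is reversible with respect to $\rho$. The probabilists' Hermite polynomials $\mathrm{He}_n(x/\tau)$ form an orthogonal eigenbasis of $K$ in $L^2(\rho)$, with eigenvalues $\gamma^n$. They solve $\tau^2h''=xh'-nh$.

The zeros of $\mathrm{He}_n$ are real and simple, and the largest is

$$z_n=2\sqrt n-\alpha_1n^{-1/6}+O(n^{-1/2})\tag{5}$$

(DLMF, §18.16(v), after rescaling). We always take $n=\nu+O(1)$. Write $b=\tau z_n$ and $\kappa=b/(2\tau^2)$. As $H\to\infty$,

$$b=\beta(H)+O(1),\qquad \kappa\to v>1.\tag{6}$$

Let $h$ be the multiple of $\mathrm{He}_n(x/\tau)$ with $h'(b)=1$. If $d_i>0$ are the distances from $b$ to the other zeros, then $h(b+y)=y\prod_i(1+y/d_i)$. The differential equation gives $\sum_i1/d_i=h''(b)/2=\kappa$. Consequently,

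$$|h(b+y)|\le|y|e^{\kappa|y|}\quad(y\in\mathbb R),\qquad h(b+y)\ge y\ \text{ and }\ \frac{h'}{h}(b+y)\le\kappa+\frac1y\quad(y>0).\tag{7}$$

### A.3 The Upper Bound for Gaussian Errors

**Lemma 3.** *For large $H$, every MDP satisfies $\mathbb EY^{(t)}(s)\le\beta(H)+O(1)$, with a constant depending only on $A$.*

*Proof.* Let $J_t(x)=\max_s\mathbb E(Y^{(t)}(s)-x)_+$, which is 1-Lipschitz. Bounding the maximum over actions by a sum and using convexity gives

$$J_{t+1}(x)\le A\gamma\,\mathbb EJ_t\big((x-W)/\gamma\big).$$

By a change of variables and reversibility, this reads

$$J_{t+1}/\rho\le A\gamma^2K(J_t/\rho).\tag{8}$$

Take $n=\lceil\nu\rceil$, so that $A\gamma^n\le1$. For large $H$, we have $\tau^2\ge2$, $A\gamma^2\ge3/2$ and $1\le\kappa\le2v$. Put $G=(h-1)\rho$. By (7), for $y\ge5$,

$$(\ln G)'(b+y)\le\Big(\kappa+\frac1y\Big)\frac{y}{y-1}-2\kappa\le-\frac12.\tag{9}$$

Let $L\ge10$ be a constant to be chosen, and set $x_0=b+L$ and $M=2/G(x_0)$. We prove by induction that $J_t\le MG$ on $[x_0,\infty)$. This holds at $t=0$, since $J_0$ vanishes there.

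Assume it holds at time $t$, and consider $x=x_0-z$ with $z>0$. The Lipschitz property gives $J_t(x)\le2+z$. If $z\le L/2$, then (9) gives $MG(x)\ge2e^{z/2}\ge J_t(x)$.

If $z>L/2$, then $L<2z$, $|x-b|\le z$ and $\rho(x_0)/\rho(x)\le e^{z^2/4}$. By (7),

$$\frac{J_t(x)}{M\rho(x)}-(h(x)-1)\le\frac{2+z}{2}\,h(x_0)\,e^{z^2/4}+|h(x)|+1\le\Gamma(z):=e^{C(1+z)+z^2/4},$$

where $C$ depends only on $A$. Thus $J_t\le M(h-1+r)\rho$ on all of $\mathbb R$, where

$$r(x)=\Gamma(x_0-x)\,\mathbf 1\{x_0-x>L/2\}.$$

The function $r$ is nonincreasing, and $(1-\gamma)x_0\le v+1$ for large $H$. For $x\ge x_0$, it follows that

$$Kr(x)\le\mathbb E\big[\Gamma(Z)\mathbf 1\{Z>L/2\}\big],\qquad Z\sim\mathcal N(v+1,1).$$

Since $\Gamma(Z)$ is integrable, we can fix $L=L(A)$ so that this is at most $1/3$. On $[x_0,\infty)$, inequality (8) now gives

$$J_{t+1}\le MA\gamma^2(\gamma^nh-2/3)\rho\le M(h-1)\rho.$$

This completes the induction. Hence $\mathbb EY^{(t)}(s)\le x_0+J_t(x_0)\le b+L+2$, and (6) finishes the proof. ∎

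### A.4 The Lower Bound for Gaussian Errors

Here $U$ and $W$ are independent standard normal variables. The *floored* recursion replaces each output of (3) by its positive part. Lemma 2 holds for it with the same proof.

**Lemma 4.** *Let $\eta\in(0,1)$. For the recursion (3), floored or not, there is $C=C(A,\eta)$ such that, for all large $H$, some $k$ satisfies $\mathbb P[\xi_k\ge\beta(H)-C]>1-\eta$.*

*Proof.* Take $n=\lfloor\nu\rfloor-j$ and $m=b-L$. The positive constants $j\in\mathbb N$ and $L$ will depend only on $A$ and $\eta$. For large $H$, we have $0<m\le vH$. By (6), it suffices to derive a contradiction from the assumption

$$\mathbb P[\xi_k\ge m]\le1-\eta\qquad\text{for all }k.$$

*Step 1: values above $b$ are usually selected.* Put $S(x)=\sup_k\mathbb P[\xi_k\ge x]$. For $m\le x\le m+H$, Lemma 2 gives

$$(1+\eta/2)\,S(x)\le S(x-D_\eta-v-1).$$

Iterating yields $S(m+y)\le e^{-c\min(y,H)}$ for $y\ge0$, with $c=c(A,\eta)>0$.

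A child of value $m+y$ loses to a given sibling only if that sibling has value at least $m+y/2$, or their selection errors differ by at least $\gamma y/2$. It therefore fails to be selected with probability at most $C_1e^{-c_1\min(y,H)}$, where $C_1$ and $c_1$ depend only on $A$ and $\eta$. Fix $L$ with $C_1e^{-c_1L}\le1/2$. For $H\ge L$ and $y>0$, a child of value $b+y$ is then selected with probability at least $1-\epsilon(y)$, where

$$\epsilon(y)=\min\{1/2,\ C_1e^{-c_1\min(y,H)}\}.$$

*Step 2: an eigenvalue bound.* Set $w(b+y)=A(1-\epsilon(y))$ for $y>0$, and $w=0$ elsewhere. Let $f_k\rho$ be the density of $\xi_k$ on $(b,\infty)$. The evaluation error is independent of the selection, so reversibility gives $f_{k+1}\ge K(wf_k)$ on $(b,\infty)$.

The operator $T=\sqrt w\,K\sqrt w$ on $L^2(\rho)$ is bounded and positive semidefinite, and it preserves nonnegativity. We have $\sqrt wf_{k+1}\ge T^k(\sqrt wf_1)$.

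Let $g\ge0$ be bounded and compactly supported in $(b,\infty)$, with $\|g\|=1$. Since $f_1$ is positive and continuous, $\sqrt wf_1\ge\delta g$ for some $\delta>0$. Jensen's inequality for the spectral measure of $T$ gives

$$\delta\langle g,Tg\rangle^k\le\delta\langle g,T^kg\rangle\le\langle g,\sqrt wf_{k+1}\rangle\le\sqrt A\,\|g\|_\infty$$

for every $k$. Thus $\langle g,Tg\rangle\le\|g\|^2$. By truncation, this extends to every nonnegative $g\in L^2(\rho)$ vanishing outside $(b,\infty)$. Apply it to $g=\phi/\sqrt w$, where $\phi=h\mathbf 1_{(b,\infty)}$, to get

$$A\langle\phi,K\phi\rangle\le\int_b^\infty\phi(x)^2\big(1+2\epsilon(x-b)\big)\rho(x)\,dx.\tag{10}$$

*Step 3: evaluating the test function.* Since $h(b)=0$, the function $\phi$ is continuous, and integration by parts gives $\tau^2\|\phi'\|^2=n\|\phi\|^2$. So the orthonormal Hermite coefficients $\hat\phi_i$ of $\phi/\|\phi\|$ satisfy $\sum_i\hat\phi_i^2=1$ and $\sum_ii\hat\phi_i^2=n$. By convexity of $i\mapsto\gamma^i$, we obtain $\langle\phi,K\phi\rangle\ge\gamma^n\|\phi\|^2$.

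Also, $A\gamma^n\ge\gamma^{-j}\ge1+j/H$. With $\psi(y)=h(b+y)\sqrt{\rho(b+y)/\rho(b)}$, inequality (10) therefore implies

$$\frac jH\int_0^\infty\psi^2\,dy\le2\int_0^\infty\psi^2\epsilon\,dy.\tag{11}$$

For the right side, note that $\rho(b+y)/\rho(b)=e^{-2\kappa y-y^2/(2\tau^2)}$. By (7), $\psi(y)^2\le y^2e^{-y^2/(2\tau^2)}$. Splitting the integral at $y=H$ and using $\tau^2\le H$, we find

$$\int_0^\infty\psi^2\epsilon\,dy\le\int_0^\infty y^2\big(C_1e^{-c_1y}+e^{-y/2}\big)\,dy=:C_2.$$

For the left side, we have $\psi(0)=0$, $\psi'(0)=1$ and $\psi>0$ on $(0,\infty)$. On that half-line,

$$\psi''=\frac1{\tau^2}\Big(\frac{(b+y)^2}{4\tau^2}-n-\frac12\Big)\psi\ge-\omega^2\psi,\qquad \omega^2=\frac{n+\frac12-z_n^2/4}{\tau^2}.$$

By (5), $\omega^2\sim2\alpha_1(\ln A)^{1/3}H^{-2/3}$ for every fixed $j$. Variation of constants gives $\psi(y)\ge\sin(\omega y)/\omega$ on $[0,\pi/\omega]$. Hence, for large $H$,

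$$\int_0^\infty\psi^2\,dy\ge\frac{\pi}{2\omega^3}\ge c_2H,$$

where $c_2>0$ depends only on $A$. Choosing $j>2C_2/c_2$ contradicts (11). ∎

**Proof of Theorem 1.** For bounded $H$, it suffices to note that $0\le B(\gamma)\le vH$, by a one-action MDP and Lemma 1. For large $H$, Lemmas 1 and 3 give the upper bound for both algorithms.

For the lower bound, we first show that the unfloored $\xi_k$ has a log-concave density for every $k\ge1$. Products, marginals and convolutions preserve log-concavity (Prékopa, 1973). The variable $\xi_1$ is Gaussian. If $\xi_k$ has a log-concave density $p_k$, then the distribution function $F$ of $\gamma\xi_k+U$ is log-concave. The value of the selected child has density

$$A\,p_k(x)\,\mathbb E\big[F(\gamma x+U)^{A-1}\big],$$

which is log-concave. Scaling by $\gamma$ and adding the independent $W$ preserves this property.

A variable $\xi$ with a log-concave density satisfies $\mathbb P[\xi\le\mathbb E\xi]\ge\exp(-1)$ (Lovász and Vempala, 2007, Lemma 5.4). Lemma 4 with $\eta=1/3$ therefore gives a $k$ with $\mathbb E\xi_k\ge\beta(H)-C>0$. By (4), the long-run bias of double Q-learning on $\mathcal M_k$ is at least this large.

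Finally, Q-learning on $\mathcal M_k$ started from zero has the law of $Y^{(t)}$. By Lemma 1, its mean is at least that of double Q-learning. ∎

**Proof of Proposition 2.** Here $V^{\mathrm{DP}}=V^*=0$. For $t\ge k$, the root value has the law of the floored $\xi_k$, so Lemma 4 applies. ∎

### A.5 Arbitrary Selection Errors

**Lemma 5.** *If $\alpha>1$ and $u<v_\alpha(W)$, then $\mathbb P[W>u]>0$ and $\alpha^\ell\,\mathbb P[W_1+\dots+W_\ell\ge\ell u]\to\infty$, where the $W_i$ are independent copies of $W$.*

*Proof.* Letting $\theta\to\infty$ shows that $v_\alpha(W)\le\operatorname{ess\,sup}W$, which gives the first claim. By Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19),

$$\frac1\ell\ln\mathbb P[W_1+\dots+W_\ell\ge\ell u]\to-I(u),\qquad I(u)=\sup_{\theta\ge0}\big(\theta u-\Lambda_W(\theta)\big).$$

The function $I$ is convex, vanishes on $(-\infty,\mathbb EW]$, and satisfies $I(v_\alpha(W))\le\ln\alpha$. Thus $I(u)<\ln\alpha$. ∎

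**Lemma 6.** *For the recursion (3) with $\gamma=1$, we have $\mathbb E\xi_k/k\to v_A(W)$.*

*Proof.* The variable $\xi_k$ equals one of $A^k$ path sums of evaluation errors. Hence

$$\mathbb E\exp(\theta\xi_k)\le A^k\exp(k\Lambda_W(\theta))\qquad\text{for all real }\theta.$$

This gives $\mathbb E\xi_k\le kv_A(W)$. It also bounds $\mathbb E\exp(|\xi_k|/k)$ uniformly in $k$, so $\xi_k/k$ is uniformly integrable.

Fix $u<v_A(W)$. By Lemma 5, choose $\ell$ with $A^\ell\mathbb P[\sum_{i\le\ell}W_i\ge\ell u]>4$. Take any $0<\eta\le1/(4A\ell)$. Choose $D$ so large that $\mathbb P[|U|>D]\le\eta$ and $A^\ell p\ge4$, where

$$p=\mathbb P\Big[\sum_{i\le\ell}W_i\ge\ell u,\ \ |U_i|,|W_i|\le D\text{ for all }i\le\ell\Big].$$

*Step 1: rare large values multiply.* Suppose that

$$\mathbb P[\xi_j\ge x-(\ell+1)D]\le\eta\qquad\text{for }i\le j<i+\ell.\tag{12}$$

We claim that $\mathbb P[\xi_{i+\ell}\ge x+\ell u]\ge2\,\mathbb P[\xi_i\ge x]$.

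Compute $\xi_{i+\ell}$ on a tree of depth $\ell$ whose leaves carry independent copies of $\xi_i$. For a fixed leaf, consider three independent events:

1. The leaf has value at least $x$.
2. The errors on its path to the root satisfy the event defining $p$.
3. Each of the $(A-1)\ell$ competing actions along the path has $U\le D$ and leads to a value below $x-(\ell+1)D$.

The third event has probability at least $1/2$, by (12) and a union bound. When all three occur, every score on the path is at least $x-\ell D$ and every competing score is smaller. The path is then selected, and $\xi_{i+\ell}\ge x+\ell u$. These joint events are disjoint for different leaves. Summing over the $A^\ell$ leaves proves the claim.

*Step 2: any fixed lead has positive probability.* Choose $\delta>0$ and an interval $I_0$ of length $\delta$ with $\mathbb P[U\in I_0,\ W\ge u+2\delta]>0$. If all error pairs at a node satisfy this event, its output is at least its largest input plus $u+\delta$.

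Call $k$ *good* if $\mathbb P[\xi_k\ge ku]\ge1-\eta$. It follows that for every $L>0$ there are $k_1\ge1$ and $p_1>0$ such that every good $k$ satisfies

$$\mathbb P[\xi_{k+k_1}\ge(k+k_1)u+L]\ge p_1.$$

*Step 3: good times have bounded gaps.* By iterating Lemma 2, choose $r$ such that

$$\mathbb P[\xi_j\ge x]\ge\eta\quad\Longrightarrow\quad\mathbb P[\xi_{j+r}\ge x-rD_\eta]\ge1-\eta.$$

Set $L=(\ell+1)D+rD_\eta+(\ell+r)|u|$, and let $k$ be good. Apply Step 1 at the times $i=k+k_1,\ k+k_1+\ell,\dots$, with $x=iu+L$.

A probability that starts at $p_1$ or more can double at most $\log_2(1/p_1)$ times. So (12) fails for some such $i$ and some $j$, with $j-k$ bounded independently of $k$. By the choice of $r$ and $L$, the time $j+r>k$ is good.

Since $0$ is good, good times have bounded gaps. Lemma 2 then gives a constant $C$ such that $\mathbb P[\xi_k\ge ku-C]\ge1-\eta$ for all $k$. As $\eta$ is arbitrarily small, uniform integrability yields $\liminf_k\mathbb E\xi_k/k\ge u$. ∎

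**Proof of Theorem 2.** Lemma 1 gives the upper bound. Fix $k$ and use the same errors in (3) for all $\gamma$. At $\gamma=1$ there are almost surely no ties, so $\xi_k$ is almost surely continuous in $\gamma$ at $1$. It is dominated by the sum of all $|W|$ in the tree. By (4), the inner two limits in the theorem equal $\mathbb E\xi_k/k$ evaluated at $\gamma=1$. Now apply Lemma 6. ∎

**Proof of Proposition 1.** By Lemma 6, choose $k$ such that $c':=\mathbb E\xi_k/k>c$ at $\gamma=1$. Add to $\mathcal M_k$ an absorbing state with one action and reward $c$. Add a state $s_0$ with two zero-reward actions, leading to the absorbing state and to the root.

Every policy has value $cH$ at the absorbing state and $0$ at the root. By Proposition 3 of Ren et al., so does every approximate fixed point.

The long-run means of the two learned values are $cH$ and $(c'+o(1))H$. Both variances are $O(H)$, by (4) and its one-action analogue. Chebyshev's inequality completes the proof. ∎

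### A.6 Separate Targets

**Proof of Theorem 3.** Write $v=v_A(\bar e)$. Substituting $\Lambda_{\bar e}(\theta)=2\Lambda_e(\theta/2)$ shows that $v=v_{\sqrt A}(e)$.

*Upper bound.* If $a_i$ maximizes $Q_i$ at a state, then

$$V_1+V_2=Q_2(a_1)+Q_1(a_2)\le Q_2(a_1)+Q_1(a_1).$$

Thus Lemma 1 applies to $\bar V$ with $W=\bar e$.

*Gadgets.* A *gadget* of depth $k$ is a finite deterministic graph with layers $0,\dots,k$. Layer $0$ is a single sink, and layer $k$ is a single root. Every state other than the sink has at most $A$ actions, each leading one layer down. All rewards are nonpositive, and every such state has an action of reward zero.

The *output* of a gadget is the pair of root values computed by (2), layer by layer, with $\gamma=1$ and values $(0,0)$ at the sink. Its coordinates are exchangeable. The *rate* of the gadget is their common mean divided by $k$. Let $g$ be the supremum of all rates.

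Changing the values at the sink shifts each estimator by a constant on each layer, so it changes no selection. Identifying the sink with the root gives an MDP with $V^*=0$. The arguments for (4) and Theorem 2, applied to $\bar V$, show that its long-run bias divided by $H$ tends to the rate. It therefore suffices to prove $g\ge v$.

Suppose instead that $g<u'<u<v$. By Lemma 5 with $\alpha=\sqrt A$, choose $\ell$ such that $A^\ell p^2\ge4$. Here $p$ is the probability that a sum of $\ell+2$ independent copies of $e$ is at least $(\ell+2)u$. Put $\varepsilon=(u'-g)/(16A^\ell)$, and fix a gadget of rate $g_0>g-\varepsilon$.

Stack copies of this gadget and pad with a bounded number of one-action layers to obtain a gadget $\mathcal C_j$ of each depth $j$. Outputs add under stacking, up to exchanging coordinates. By the law of large numbers, both outputs of $\mathcal C_j$ are $(g_0+o(1))j$ in probability.

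*Construction.* Let $\mathcal G_0$ be the sink. Build $\mathcal G_{j+1}$ from $\mathcal G_j$ in periods of $\ell+2$ layers:

- In each of the first $\ell$ layers, the new root has $A$ zero-reward actions, leading to separate copies of $\mathcal G_j$.
- In each of the last two layers, it has a zero-reward *main* action leading to $\mathcal G_j$, and a *side* action leading to a fresh copy of $\mathcal C_j$. The side action has reward $-\varepsilon j$ in the first of these layers and $0$ in the second.

Copies share only the sink. Let $\zeta_j=(\zeta_j^1,\zeta_j^2)$ be the output of $\mathcal G_j$. From now on, $j\to\infty$ through multiples of $\ell+2$.

*Step 1: the side actions remove low values.* Put $g_1=g_0-\varepsilon$. We claim that

$$\min_i\zeta_j^i\ge(g_1-o(1))j\quad\text{in probability}.\tag{13}$$

Consider the last two layers of $\mathcal G_j$. In the first of them, let $(x_1,x_2)$ and $(y_1,y_2)$ be the two estimates of the main and side actions. Both $y_i$ are $(g_1+o(1))j$.

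If both estimators select the main action, both outputs are at least $\min_iy_i$. All four estimates in the last layer are then at least $(g_1-o(1))j$, and (13) follows.

Otherwise, say $x_1<y_1$. The first output is $y_2$ and the second is $x_1$ or $y_1$, so both are at most $\max_iy_i$. Outside an event of vanishing probability, both estimators then select the side action in the last layer, whose estimates are $(g_0+o(1))j$. This proves (13).

*Step 2: high values are rare.* Each $\zeta_j^i$ is a sum of rewards and errors along one of at most $A^j$ paths, and every path has total reward $O(j)$ in magnitude. As in Lemma 6, $\zeta_j^i/j$ is uniformly integrable.

The definition of $g$ gives $\mathbb E\zeta_j^i\le gj$. Together with (13), this yields

$$\mathbb E(\zeta_j^i/j-g_1)_+\le g-g_1+o(1)\le2\varepsilon+o(1).$$

By Markov's inequality,

$$\mathbb P\big[\max_i\zeta_j^i>u'j\big]\le\frac{4\varepsilon}{u'-g}+o(1)=\frac1{4A^\ell}+o(1).\tag{14}$$

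*Step 3: jointly high values multiply.* The gadget $\mathcal G_{j+\ell+2}$ is built on $A^\ell$ independent copies of $\mathcal G_j$ and two new side gadgets. Fix one copy, and consider three independent events:

1. Both of its outputs are at least $uj$.
2. All outputs of the other copies and of the two side gadgets are at most $u'j$.
3. All errors at the new roots added in this period have magnitude at most $\sqrt j$. Along the path from the fixed copy to the top, both error sums that alternate between the estimators are at least $(\ell+2)u$.

By (14) and $g_0<u'$, the second event has probability at least $3/4-o(1)$. The two alternating sums use disjoint errors, so the third has probability $p^2-o(1)$.

Take $j$ so large that $(u-u')j>2(\ell+2)\sqrt j$. When all three events occur, both estimators select the entire path, and both final outputs are at least $u(j+\ell+2)$. These joint events are disjoint for different copies. Hence, for all large $j$,

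$$\mathbb P\big[\min_i\zeta^i_{j+\ell+2}\ge u(j+\ell+2)\big]\ge2\,\mathbb P\big[\min_i\zeta_j^i\ge uj\big].\tag{15}$$

The right side is positive for every $j$. Indeed, by Lemma 5, arbitrarily short intervals in $(u,\infty)$ have positive probability under $e$. If all errors in $\mathcal G_j$ lie in one sufficiently short such interval, induction over the layers shows that only zero-reward actions are selected. Both outputs are then at least $uj$.

Iterating (15) produces a probability greater than one. This contradiction proves $g\ge v$. ∎
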